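\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal max filtering with finite reflection groups:\\ A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite reflection group $G\leq\operatorname{O}(d)$, Mixon and Packer determined the least distortion with which a max filter bank embeds $\mathbb{R}^d/G$ in Euclidean space, and they found $d$ templates that attain it.
We give a short proof of their theorem in which two test vectors and the triangle inequality replace semidefinite programming and Coxeter's classification.
When $G$ is essential and irreducible, the same two vectors show that the least distortion is $\cot\frac{\pi}{2h}$, where $h$ is the Coxeter number.
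\end{abstract}

\section{Introduction}

Data is often meaningful only up to a symmetry, such as a relabeling of its coordinates.
If the symmetries form a finite group $G\leq\operatorname{O}(d)$, then a data point is best viewed as an orbit, and the natural distance between two data points is
\[
\operatorname{dist}(G\cdot x,G\cdot y):=\min_{g\in G}\|x-gy\|.
\]
To use Euclidean algorithms on such data, one would like to map the orbit space $\mathbb{R}^d/G$ into $\mathbb{R}^n$ without greatly distorting this distance.
Cahill, Iverson, Mixon, and Packer~\cite{CahillIMP:22} proposed the following maps for this purpose:

\begin{definition}
Let $G\leq\operatorname{O}(d)$ be finite.
The \textbf{max filter bank} with \textbf{templates} $t_1,\ldots,t_n\in\mathbb{R}^d$ is the map $\Phi\colon\mathbb{R}^d/G\to\mathbb{R}^n$ given by
\[
\Phi(G\cdot x):=\Big\{\max_{g\in G}\langle gt_j,x\rangle\Big\}_{j=1}^n.
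\]
\end{definition}

Suitably chosen templates make $\Phi$ bilipschitz~\cite{CahillIMP:22}, and it is natural to ask for the best choice.

\begin{definition}
The \textbf{distortion} of a max filter bank is its optimal upper Lipschitz bound divided by its optimal lower Lipschitz bound, or $\infty$ if the latter is zero.
The \textbf{optimal max filtering condition number} $\kappa(G)$ is the infimum of the distortion over all $n$ and all templates.
Templates are \textbf{minimal optimal} if they attain $\kappa(G)$ and no shorter list does.
\end{definition}

Mixon and Packer~\cite{MixonP:22} found minimal optimal templates for every finite reflection group.
Their argument reduces to the following case, whose terminology we recall in the next section:

\begin{proposition}[Theorem~6(b) in~\cite{MixonP:22}]
\label{prop.known}
Let $G\leq\operatorname{O}(d)$ be an essential and irreducible finite reflection group, and let the rows of $A\in\mathbb{R}^{d\times d}$ be a fundamental system of unit vectors.
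Then $\kappa(G)=\sigma_{\max}(A)/\sigma_{\min}(A)$, and the columns of $A^{-1}$ are minimal optimal templates.
\end{proposition}

The difficulty is to show that no other templates do better, however many are used.
In~\cite{MixonP:22}, this is posed as a convex program over completely positive matrices, which is restricted first to diagonal and then to scalar matrices.
The restrictions are justified with strong duality, the equality case of von Neumann's trace inequality, and a spectral lemma.
That lemma is derived from the eigenvector--eigenvalue identity and a case analysis over Coxeter's classification, with the exceptional groups checked by computer.
Recent papers~\cite{CahillIMW:26,Tsoukanis:26} quote the result from~\cite{MixonP:22}, and we know of no other proof.

In this paper, we prove the full theorem of Mixon and Packer without any of these tools, treating all finite reflection groups at once.
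We exhibit two vectors $x$ and $y$ such that $|\langle t,y\rangle|\leq\langle t,x\rangle$ for every $t$ in a closed Weyl chamber.
This forces every max filter bank to have distortion at least $\|y\|/\|x\|$, and that quotient is exactly the claimed value.

The two vectors have classical origins.
They come from an extreme eigenvector of the Gram matrix of the fundamental system, with and without a sign change along a $2$-coloring of the Coxeter diagram.
Forsythe and Straus~\cite{ForsytheS:55} used this sign change to show that a positive definite matrix with unit diagonal and bipartite graph is best conditioned among its diagonal scalings; see also Bauer~\cite{Bauer:63} for the role of sign patterns in optimal scaling.
In our setting, their result says that rescaling the columns of $A^{-1}$ does not help.
Our observation is that, since the eigenvector can be taken nonnegative, the same comparison handles arbitrary templates.
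In the essential and irreducible case with $d\geq2$, the span of $x$ and $y$ is the Coxeter plane~\cite{Coxeter:51,Steinberg:59}, which leads to a closed form for $\kappa(G)$.

Section~\ref{sec.background} collects the facts about reflection groups that we need.
Section~\ref{sec.main results} states the results and reduces the problem to linear algebra.
We prove the main theorem in Section~\ref{sec.proof main} and the closed form in Section~\ref{sec.proof closed form}.

\section{Background on reflection groups}
\label{sec.background}

The facts that we quote in this section appear in Chapters~1 and~2 of~\cite{Humphreys:90}.

For nonzero $u\in\mathbb{R}^d$, write $R(u):=I-2uu^\top/\|u\|^2$ for the \textbf{reflection} across $u^\perp$.
A \textbf{finite reflection group} is a finite group $G\leq\operatorname{O}(d)$ that is generated by reflections; we allow the trivial group.
Deleting the mirrors of all reflections in $G$ splits $\mathbb{R}^d$ into open \textbf{Weyl chambers}.
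Fix any one of them, and call it $C$.
The inward unit normals $\alpha_1,\ldots,\alpha_\ell$ of its walls form a \textbf{fundamental system}, so that
\[
C=\{x:\langle x,\alpha_i\rangle>0\text{ for all }i\in[\ell]\},
\qquad
\overline{C}=\{x:\langle x,\alpha_i\rangle\geq0\text{ for all }i\in[\ell]\}.
\]
We use three standard facts:
\begin{itemize}
\item[(F1)]
The vectors $\alpha_i$ are linearly independent, and the reflections $R(\alpha_i)$ generate $G$.
\item[(F2)]
For $i\neq j$, we have $\langle\alpha_i,\alpha_j\rangle=-\cos\frac{\pi}{m_{ij}}$ for some integer $m_{ij}\geq2$.
In particular, this inner product is either $0$ or at most $-\frac12$.
\item[(F3)]
Each orbit meets $\overline{C}$ in exactly one point, and each point of $C$ has trivial stabilizer.
\end{itemize}

The \textbf{Coxeter diagram} is the graph on $[\ell]$ in which distinct $i$ and $j$ are adjacent when $\langle\alpha_i,\alpha_j\rangle\neq0$.
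The group is \textbf{irreducible} if this graph is connected, and \textbf{essential} if the fixed subspace $V_0=\{\alpha_1,\ldots,\alpha_\ell\}^\perp$ is zero.
In general, the connected components of the diagram span mutually orthogonal subspaces $V_1,\ldots,V_r$ of $V_0^\perp$.
The $k$th component is a fundamental system for an essential and irreducible reflection group $G_k$ on $V_k$, and $G$ is the direct product of these groups.
The \textbf{constituents} of $G$ are $G_1,\ldots,G_r$, along with the trivial group $G_0$ on $V_0$ when $V_0\neq\{0\}$.

The following well-known observation is all that we need to know about the shape of the diagram.

\begin{lemma}
\label{lem.coloring}
There exist signs $s_1,\ldots,s_\ell\in\{\pm1\}$ such that $s_is_j=-1$ whenever $i$ and $j$ are adjacent.
\end{lemma}

\begin{proof}
If $J$ were the vertex set of a cycle, it would contain at least $|J|$ adjacent pairs, and (F2) would give $\|\sum_{j\in J}\alpha_j\|^2\leq|J|-2\cdot|J|\cdot\frac12=0$, contradicting (F1).
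So the diagram is a forest, and every forest is $2$-colorable.
\end{proof}

\section{Main results and key reduction}
\label{sec.main results}

For $T\in\mathbb{R}^{n\times d}$, we let $\sigma_{\max}(T)$ and $\sigma_{\min}(T)$ denote the maximum and minimum of $\|Tz\|$ over unit vectors $z\in\mathbb{R}^d$.
We state the theorem of Mixon and Packer in a form that needs no cases:

\begin{theorem}[cf.\ Theorem~6 in~\cite{MixonP:22}]
\label{thm.main}
Let $G\leq\operatorname{O}(d)$ be a finite reflection group.
Take $A\in\mathbb{R}^{d\times d}$ to have as its rows any fundamental system of unit vectors $\alpha_1,\ldots,\alpha_\ell$, followed by any orthonormal basis of the fixed subspace $V_0$.
\begin{itemize}
\item[(a)]
We have $\kappa(G)=\sigma_{\max}(A)/\sigma_{\min}(A)$, and the $d$ columns of $A^{-1}$ are minimal optimal templates.
\item[(b)]
We have $\kappa(G)=\max_k\kappa(G_k)$, where $G_k$ ranges over the constituents of $G$.
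The templates in (a) are the union of the templates that (a) gives for the constituents, each in its own subspace $V_k$.
\end{itemize}
\end{theorem}

For the trivial group, $A$ is an arbitrary orthogonal matrix, and for essential and irreducible groups, part~(a) is Proposition~\ref{prop.known}.
Thus, Theorem~\ref{thm.main} contains all three parts of Theorem~6 in~\cite{MixonP:22}.

Our second result evaluates $\kappa(G)$.
The \textbf{Coxeter number} $h$ of an essential and irreducible finite reflection group is the order of the product $R(\alpha_1)\cdots R(\alpha_\ell)$; it does not depend on the fundamental system or on the ordering of the factors~\cite[\S3.16]{Humphreys:90}.

\begin{theorem}
\label{thm.closed form}
If $G$ is an essential and irreducible finite reflection group with Coxeter number $h$, then $\kappa(G)=\cot\frac{\pi}{2h}$.
\end{theorem}

Table~\ref{table.values} substitutes the known Coxeter numbers~\cite[\S3.18]{Humphreys:90}.
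Since $\cot\frac{\pi}{2h}=\frac{2h}{\pi}+O(\frac1h)$, this recovers the asymptotics and the numerical values in Theorem~7 of~\cite{MixonP:22}.

\begin{table}[ht]
\caption{\label{table.values}Values of $\kappa(G)$ given by Theorem~\ref{thm.closed form}}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|ccl|ccl|}\hline
$G$ & $h$ & $\kappa(G)$ & $G$ & $h$ & $\kappa(G)$\\ \hline\hline
$A_\ell$ & $\ell+1$ & $\cot\frac{\pi}{2\ell+2}\sim\frac{2}{\pi}\ell$ & $H_3$ & $10$ & $\cot\frac{\pi}{20}\approx6.314$\\ \hline
$B_\ell$ & $2\ell$ & $\cot\frac{\pi}{4\ell}\sim\frac{4}{\pi}\ell$ & $E_6$, $F_4$ & $12$ & $\cot\frac{\pi}{24}\approx7.596$\\ \hline
$D_\ell$ & $2\ell-2$ & $\cot\frac{\pi}{4\ell-4}\sim\frac{4}{\pi}\ell$ & $E_7$ & $18$ & $\cot\frac{\pi}{36}\approx11.430$\\ \hline
$I_2(m)$ & $m$ & $\cot\frac{\pi}{2m}\sim\frac{2}{\pi}m$ & $E_8$, $H_4$ & $30$ & $\cot\frac{\pi}{60}\approx19.081$\\ \hline
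\end{tabular}
\end{center}
\end{table}

A max filter bank depends only on the orbits of its templates, and so by (F3), we may always take the templates in $\overline{C}$.
The bank then behaves like a matrix.
This reduction is Lemmas~8 and~9 in~\cite{MixonP:22} (see also Theorem~2.2 in~\cite{Tsoukanis:26}), and it is the one step that we keep from that paper.
We include a proof.

\begin{lemma}
\label{lem.linear}
Let $G$ be a finite reflection group, and let $T\in\mathbb{R}^{n\times d}$ have rows $t_1,\ldots,t_n\in\overline{C}$.
The optimal upper and lower Lipschitz bounds of the max filter bank $\Phi$ with these templates are $\sigma_{\max}(T)$ and $\sigma_{\min}(T)$.
\end{lemma}

\begin{proof}
We claim that $\max_{g\in G}\langle x,gy\rangle=\langle x,y\rangle$ for all $x,y\in\overline{C}$.
By continuity, we may assume $x\in C$.
If $y'$ maximizes $\langle x,\cdot\rangle$ over $G\cdot y$, then for every $i\in[\ell]$,
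\[
0\leq\langle x,y'-R(\alpha_i)y'\rangle=2\langle x,\alpha_i\rangle\langle y',\alpha_i\rangle.
\]
Hence $y'\in\overline{C}$, and so $y'=y$ by (F3), proving the claim.

For $x,y\in\overline{C}$, the claim gives $\Phi(G\cdot x)=Tx$, and after expanding $\|x-gy\|^2$, it also gives $\operatorname{dist}(G\cdot x,G\cdot y)=\|x-y\|$.
The difference quotients of $\Phi$ are therefore the numbers $\|T(x-y)\|/\|x-y\|$ for distinct $x,y\in\overline{C}$.
Since $C$ is open and nonempty, $x-y$ takes every direction.
\end{proof}

\section{Proof of Theorem~\ref{thm.main}}
\label{sec.proof main}

If $G$ is trivial, then the columns of $A^{-1}$ form an orthonormal basis, their max filter bank is an isometry, and no fewer than $d$ linear functionals separate points.
So assume $\ell\geq1$.

Let $\Gamma\in\mathbb{R}^{\ell\times\ell}$ be the Gram matrix of the fundamental system, and let $\lambda>0$ be its smallest eigenvalue.
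Put $S:=\operatorname{diag}(s_1,\ldots,s_\ell)$ with the signs from Lemma~\ref{lem.coloring}.
Conjugating by $S$ preserves the unit diagonal of $\Gamma$ and negates its off-diagonal entries, that is,
\begin{equation}
\label{eq.flip}
S\Gamma S=2I-\Gamma.
\end{equation}
It follows that the largest eigenvalue of $\Gamma$ is $2-\lambda$, and in particular, $\lambda\leq1\leq2-\lambda$.
Since $AA^\top=\Gamma\oplus I_{d-\ell}$, we obtain
\begin{equation}
\label{eq.value}
\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)}=\sqrt{\frac{2-\lambda}{\lambda}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.main}(a)]
The columns of $A^{-1}$ lie in $\overline{C}$ because $AA^{-1}=I$ is entrywise nonnegative.
By Lemma~\ref{lem.linear}, their distortion is the condition number of $(A^{-1})^\top$, which equals \eqref{eq.value}.
The same lemma shows that fewer than $d$ templates give infinite distortion.
It remains to bound the distortion of arbitrary templates from below by \eqref{eq.value}.

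Choose a unit vector $v$ that minimizes $v^\top\Gamma v$.
The off-diagonal entries of $\Gamma$ are nonpositive, so replacing each $v_i$ with $|v_i|$ does not increase this quantity, and we may assume $v\geq0$.
Define
\[
x:=\sum_{i=1}^\ell v_i\alpha_i,
\qquad
y:=\sum_{i=1}^\ell s_iv_i\alpha_i.
\]
Then $\|x\|^2=v^\top\Gamma v=\lambda$, while \eqref{eq.flip} gives $\|y\|^2=v^\top S\Gamma Sv=2-\lambda$.
For every $t\in\overline{C}$, the numbers $v_i\langle t,\alpha_i\rangle$ are nonnegative, and so the triangle inequality gives
\[
|\langle t,y\rangle|
\leq\sum_{i=1}^\ell v_i\langle t,\alpha_i\rangle
=\langle t,x\rangle.
\]
Consequently, every matrix $T$ with rows in $\overline{C}$ satisfies
\[
\sigma_{\min}(T)\sqrt{2-\lambda}
\leq\|Ty\|
\leq\|Tx\|
\leq\sigma_{\max}(T)\sqrt{\lambda}.
\]
By Lemma~\ref{lem.linear}, every max filter bank has distortion at least \eqref{eq.value}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(b)]
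After reordering, $\Gamma$ is block diagonal, and its blocks are the Gram matrices for $G_1,\ldots,G_r$.
Thus, $\lambda$ is the least of their smallest eigenvalues.
Since \eqref{eq.value} is decreasing in $\lambda$, part~(a) gives $\kappa(G)=\max_{1\leq k\leq r}\kappa(G_k)$, and a trivial constituent, having $\kappa=1$, does not affect this maximum.
Finally, the columns of $A^{-1}$ form the dual basis of the rows of $A$.
These rows are a union of bases of the mutually orthogonal subspaces $V_k$, and so their dual basis is the union of the corresponding dual bases.
\end{proof}

\section{Proof of Theorem~\ref{thm.closed form}}
\label{sec.proof closed form}

By Theorem~\ref{thm.main}(a) and \eqref{eq.value}, it suffices to show that $\lambda=1-\cos\frac{\pi}{h}$.
This identity is classical~\cite{Coxeter:51,Steinberg:59}.
For completeness, we give a version of Steinberg's argument (see also~\cite[\S3.17]{Humphreys:90}) in the notation of the previous section.
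If $\ell=1$, then $\lambda=1$ and $h=2$, so assume $\ell\geq2$.

The minimizer $v\geq0$ satisfies $\Gamma v=\lambda v$.
If $v_i=0$, then the $i$th row of this equation forces $v_j=0$ at every neighbor $j$ of $i$.
Since the diagram is connected, we conclude that $v$ is entrywise positive.
Let $J_\pm:=\{i:s_i=\pm1\}$ be the two color classes, each of which is nonempty and indexes an orthonormal set.
Put
\[
p_\pm:=\frac{x\pm y}{2}=\sum_{i\in J_\pm}v_i\alpha_i,
\qquad
r_\pm:=\prod_{i\in J_\pm}R(\alpha_i)=I-2\sum_{i\in J_\pm}\alpha_i\alpha_i^\top,
\]
and let $P$ be the plane spanned by $p_+$ and $p_-$.

For $i\in J_\pm$, we have $\langle\alpha_i,p_\pm\rangle=v_i$ and $\langle\alpha_i,p_\mp\rangle=(\Gamma v)_i-v_i=(\lambda-1)v_i$.
Multiplying the latter by $v_i$ and summing over $J_\pm$ gives
\[
\langle p_+,p_-\rangle=(\lambda-1)\|p_+\|^2=(\lambda-1)\|p_-\|^2,
\]
and so the angle between $p_+$ and $p_-$ has cosine $\lambda-1$.
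Furthermore,
\[
\langle\alpha_i,z\rangle=v_i\,\frac{\langle p_\pm,z\rangle}{\|p_\pm\|^2}
\qquad
\text{for all }i\in J_\pm\text{ and }z\in P,
\]
since this holds for $z=p_+$ and $z=p_-$.
Hence $r_\pm$ agrees with $R(p_\pm)$ on $P$, and
\[
C\cap P=\{z\in P:\langle p_+,z\rangle>0,\ \langle p_-,z\rangle>0\}.
\]
In other words, $C\cap P$ is an open sector whose angle $\theta$ satisfies $\cos\theta=1-\lambda$, and $r_+$ and $r_-$ act on $P$ as the reflections across its two edges.

The product $r_+r_-$ has order $h$, and so the involutions $r_+$ and $r_-$ generate a dihedral subgroup of $G$ of order $2h$.
The $2h$ images of $C\cap P$ under this subgroup are pairwise disjoint by (F3).
Their closures cover $P$, since reflecting any image across either of its edges produces another image.
Therefore, $2h\theta=2\pi$, which gives $\lambda=1-\cos\frac{\pi}{h}$ and
\[
\kappa(G)=\sqrt{\frac{1+\cos\frac{\pi}{h}}{1-\cos\frac{\pi}{h}}}=\cot\frac{\pi}{2h}.
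\tag*{$\square$}
\]

\end{document}
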